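# The Efficiency of Curvilinear Paths for Trust Regions in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

### Abstract — Zusammenfassung

**The Efficiency of Curvilinear Paths for Trust Regions in an Arbitrary Norm.** A trust region method with curvilinear path takes its step on a curve along which the norm increases and the quadratic model decreases. For every norm on $R^n$ and every quadratic model, convex or not, we construct such a path which, at each radius $r$, attains at least $1/6$ of the optimal decrease and is at least as good as a global minimizer in the ball of radius $r/6$. For $n\ge2$, fractions arbitrarily close to $1$ can be guaranteed for all models if and only if the norm comes from an inner product. For $\ell_1$ and $\ell_\infty$ no fraction above $3/5$ can be guaranteed. For $\ell_p$ with $1\le p\le2$ the unavoidable loss has exact order $2-p$, uniformly in $n\ge 2$.

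*AMS Subject Classifications:* 65K05, 90C20, 90C26, 46C15

*Key words:* Trust region, curvilinear path, non-Euclidean norm, negative curvature, fraction of optimal decrease.

**Die Effizienz krummliniger Pfade für Vertrauensbereiche in einer beliebigen Norm.** Für jede Norm auf $R^n$ und jedes quadratische Modell wird ein Pfad mit wachsender Norm und fallendem Modellwert konstruiert, der bei jedem Radius $r$ mindestens $1/6$ des optimalen Abstiegs erreicht und mindestens so gut ist wie ein globales Minimum in der Kugel vom Radius $r/6$. Für $n\ge2$ lassen sich Anteile beliebig nahe bei $1$ genau dann für alle Modelle garantieren, wenn die Norm von einem Skalarprodukt stammt. Für $\ell_1$ und $\ell_\infty$ lässt sich kein Anteil über $3/5$ garantieren. Für $\ell_p$ mit $1\le p\le 2$ hat der unvermeidliche Verlust, gleichmäßig in $n\ge2$, die genaue Ordnung $2-p$.

## 1. Introduction

We study the trust region subproblem

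$$(SP)\qquad \min\{\phi(w)=g^Tw+w^TBw/2:\ \|w\|\le r\}$$

where $g\in R^n$, $n\ge2$, and $B$ is symmetric but possibly indefinite.

A method with curvilinear path replaces $(SP)$ by a search along one curve, which serves for all radii $r$. Bulteau and Vial [2] analysed such methods, and Xiao and Zhou [12] gave a nonmonotone version. Along the curve the norm must increase and the model must decrease. For the Euclidean norm this restriction costs nothing, since the solutions of $(SP)$ described by Gay [5] and by Moré and Sorensen [9] can be arranged into such a curve. The cheaper path of conjugate gradients (Steihaug [11]) retains half of the optimal decrease when $B$ is positive definite (Yuan [13]).

Xiao and Zhou state their method for an arbitrary norm. However, the one path that they specify has increasing norm for all models only when the norm is a multiple of the Euclidean norm (Problem 4.2). Moreover, in other norms the global solution of $(SP)$ can jump as $r$ grows. This raises the question of how much of the optimal decrease a single path can retain in a given norm.

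We show that it can always retain $1/6$, whatever the norm, the dimension and the model. The same path matches the global optimum of the ball that is six times smaller. Some loss is unavoidable precisely when the norm does not come from an inner product. The best fraction valid for all norms lies between $1/6$ and $3/5$. We do not determine its exact value.

Non-Euclidean trust regions are usually analysed through norm equivalence [3], which introduces constants depending on $n$. Gratton and Toint [6] avoid these constants for regularization methods, using approximate necessary conditions rather than a comparison with the global minimum. Nemirovski, Roos and Terlaky [10] approximate the optimal decrease over a box within a factor $O(\log n)$, one radius at a time. These works do not consider monotone paths. Our construction uses two known devices: the linear subproblem of Frank and Wolfe [4], and the move to the boundary along a direction of negative curvature from [9].

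Section 2 defines the efficiency of a norm and constructs the path. Section 3 proves the bounds, and Section 4 treats examples. Throughout, $X$ is $R^n$ with a norm $\|\cdot\|$, the dual norm is $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm.

## 2. General Path Algorithm

It is convenient to work with the decrease of the model,

$$q(w)=-\phi(w)=L(w)+Q(w),\qquad L(w)=-g^Tw,\qquad Q(w,z)=-w^TBz/2,$$

where $Q(w)=Q(w,w)$. Put

$$v(r)=\max_{\|w\|\le r}q(w),\qquad \Lambda=\max_{\|w\|\le1}Q(w). \tag{2.1}$$

Thus $\Lambda>0$ exactly when $B$ has a negative eigenvalue.

A *path* is a continuous curve $w(r)$, defined for $0\le r\le l$ or for all $r\ge0$, which satisfies the following assumptions. They are A1–A3 of [12], with the norm taken as parameter.

A1. If $g\ne0$, then $w'(0)$ exists and $g^Tw'(0)<0$.

A2. $\|w(r)\|=r$.

A3. $q(w(r))$ is strictly increasing.

If the path ends at $l$, we put $w(r)=w(l)$ for $r>l$. Then $w(r)$ is the step taken for the radius $r$.

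The *efficiency* $\theta(X)$ is the supremum of the numbers $\theta$ such that every model $(g,B)$ has a path with

$$q(w(r))\ge\theta\,v(r)\qquad\text{for all } r>0. \tag{2.2}$$

For the rest of this section let $\Lambda>0$. We use a vector $u$ and a number $\beta\ge1$ such that, with $\omega=Q(u)$,

$$\|u\|=1,\qquad L(u)\ge0,\qquad \Lambda\le\beta^2\omega,\qquad |Q(u,w)|\le\omega\|w\|\quad\text{for all } w. \tag{2.3}$$

**Remark 2.1.** The last condition says that $u$ is a stationary point of $Q$ on the unit ball, that is, $Q(u,w-u)\le0$ for $\|w\|\le1$. Hence a maximizer of $Q$ on the unit ball, with a suitable sign, satisfies (2.3) with $\beta=1$.

Define

$$\sigma(w)=Q(u,w)/\omega,\qquad \bar w=w-\sigma(w)u,\qquad Y=\{y:\sigma(y)=0\}.$$

Then $\sigma(u)=1$, $|\sigma(w)|\le\|w\|$ and $\bar w\in Y$. For $y\in Y$ the model separates:

$$q(y+su)=q(y)+h(s),\qquad h(s)=L(u)s+\omega s^2. \tag{2.4}$$

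The function $h$ is strictly increasing for $s\ge0$.

On $Y$ we use the norm $\|y\|_u=\min_t\|y+tu\|$, so that $\|\bar w\|_u\le\|w\|$. For $y\in Y$ and $r>\|y\|_u$, let

$$s(y,r)=\max\{s:\|y+su\|\le r\},\qquad W(y,r)=y+s(y,r)u.$$

**Lemma 2.1.** (a) *$W$ is continuous, $\|W(y,r)\|=r$, and $s(y,r)$ is strictly increasing in $r$. Moreover,*

$$r-2\|y\|_u\le s(y,r)\le r. \tag{2.5}$$

(b) *If $\|x\|\le r$ and $\|\bar x\|_u<r$, then $W(\bar x,r)=x+tu$ with $t\ge0$. If also $\sigma(x)\ge0$, then $q(W(\bar x,r))\ge q(x)$.*

(c) *$Q(y)\le\Lambda\|y\|_u^2$ for $y\in Y$.*

*Proof.* The function $s$ is concave on an open convex set, hence continuous. Its maximality gives $\|W\|=r$, and the triangle inequality gives $s(y,r+\varepsilon)\ge s(y,r)+\varepsilon$. Also $s=\sigma(W)\le r$.

Choose $z$ with $\bar z=y$ and $\|z\|=\|y\|_u$. The point $z+(r-\|z\|)u$ has norm at most $r$. Hence $s\ge\sigma(z)+r-\|z\|\ge r-2\|y\|_u$, which proves (a).

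Part (b) follows from the definition of $W$ and (2.4). For (c), note that $Q(y)\le Q(y)+\omega\sigma(z)^2=Q(z)\le\Lambda\|z\|^2$. Q.E.D.

The algorithm keeps $y$ small compared with $r$ and improves it by Frank–Wolfe moves. The component along $u$ is used to give the norm its prescribed value.

**Algorithm 2.1**

*Data:* $g\neq0$; $u$ and $\beta$ satisfying (2.3); $R=3+3\beta$, $a=R-1/10$, $\tau=(R/a)^{1/2}$.

*Step 1.* Choose $d$ with $\|d\|=1$ and $L(d)=\|g\|_*$, and let $e=W(\bar d/a,1)$. Choose $r_0>0$ such that, on $[0,r_0]$, the function $q(re)$ is strictly increasing and

$$q(re)\ge\tau r\|g\|_*/R+\beta^2\omega\tau^2r^2. \tag{2.6}$$

Begin the path with the segment from $0$ to $r_0e$. Write $r_j=\tau^jr_0$ and $\delta_j=r_j/a$. Set $j=0$, $y=r_0\bar d/a$, $r=r_0$.

*Step 2.* Let $w=W(y,r)$. Find $z$ maximizing $\nabla q(w)^Tz$ subject to $\|z\|\le\delta_j$, and put $x=z+(a-1)\delta_ju$. If

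$$\nabla q(w)^T(x-w)\le\omega\delta_j^2/2, \tag{2.7}$$

go to Step 4.

*Step 3.* Append the arc

$$w_t=W(y_t,\rho_t),\qquad y_t=(1-t)y+t\bar z,\qquad \rho_t=r+t(r_{j+1}-r)/2,$$

from $t=0$ to the first $t^*$ at which $G(t)=\nabla q(w_t)^T(x-w_t)$ equals $\omega\delta_j^2/4$. Set $y=y_{t^*}$, $r=\rho_{t^*}$, and go to Step 2.

*Step 4.* Append the arc $W(y,\rho)$, $r\le\rho\le r_{j+1}$. Set $r=r_{j+1}$, $j=j+1$, and go to Step 2.

**Remark 2.2.** For $g=0$ we take the path $w(r)=ru$ instead. Once $u$ is given, the algorithm needs only products with $B$, linear maximization over the unit ball, and one-dimensional searches. It can be stopped at the largest radius of interest.

**Theorem 2.1.** *Algorithm 2.1 is well defined, executes Step 3 finitely often for each $j$, and generates a path defined for all $r\ge0$.*

*Proof.* Apply Lemma 2.1(b) to $d/a+(1-1/a)u$. It gives $e=d/a+tu$ with $t>0$, so

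$$L(e)\ge\|g\|_*/a>\tau\|g\|_*/R.$$

Therefore $r_0$ exists and A1 holds. By homogeneity, $r_0e=W(r_0\bar d/a,r_0)$.

Fix $j$ and write $\delta=\delta_j$. On entering Step 2 we always have

$$\|y\|_u\le\delta,\qquad a\delta=r_j\le r<r_{j+1}<R\delta, \tag{2.8}$$

and the same holds for $(y_t,\rho_t)$, $0\le t\le 1$. By (2.5), $\sigma(w_t)\ge(a-2)\delta>0$. Also $\sigma(x)\ge(a-2)\delta$ and $\|x\|\le a\delta\le r$.

At $t=1$, Lemma 2.1(b) shows that $w_1-x$ is a nonnegative multiple of $u$. Since $\nabla q(w_1)^Tu=h'(\sigma(w_1))>0$, we get $G(1)\le0$. As $G(0)>\omega\delta^2/2$, the number $t^*\in(0,1)$ exists.

Let $t<t^*$. For small $\varepsilon>0$ put $m=w_t+\varepsilon(x-w_t)$ and $t'=t+\varepsilon(1-t)$. Then $\bar m=y_{t'}$, $\|m\|\le\rho_t\le\rho_{t'}$ and $\sigma(m)>0$. By Lemma 2.1(b),

$$q(w_{t'})\ge q(m)=q(w_t)+\varepsilon G(t)+O(\varepsilon^2).$$

So the continuous function $q(w_t)$ has lower right Dini derivative at least $\omega\delta^2/4$ on $[0,t^*)$. It is therefore strictly increasing, and gains at least $t^*\omega\delta^2/4$.

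Suppose Step 3 is executed infinitely often for this $j$. Since $q\le v(r_{j+1})$ on these arcs, the successive values of $t^*$ tend to $0$. The map $W$ is uniformly continuous on the closure of the set (2.8), and the points $x$ are bounded. Hence $G(0)-G(t^*)\to0$, which contradicts $G(0)-G(t^*)>\omega\delta^2/4$.

In Step 4, $q$ increases strictly by (2.4) and Lemma 2.1(a). The norm increases strictly on every arc, and $r_j\to\infty$. Thus A2 and A3 hold. Q.E.D.

## 3. Efficiency Analysis

We begin with four lemmas.

**Lemma 3.1.** *For $r>0$ and $R\ge1$,*

$$\Lambda r^2\le v(r)\le r\|g\|_*+\Lambda r^2,\qquad v(Rr)\le Rv(r)+R(R-1)\Lambda r^2.$$

*Proof.* For the first inequality, choose the sign of a maximizer of $Q$ so that $L\ge0$. The second is immediate. The last follows from $q(Rz)=Rq(z)+R(R-1)Q(z)$. Q.E.D.

**Lemma 3.2.** *If the test (2.7) holds in Algorithm 2.1, then*

$$q(w)\ge v(\delta_j)+5\Lambda\delta_j^2. \tag{3.1}$$

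*Proof.* Write $\delta=\delta_j$ and $w=y+su$. By the choice made in Step 2, (2.7) holds for $x=z+(a-1)\delta u$ with any $z$ of norm at most $\delta$. Take $z$ with $q(z)=v(\delta)$, and put $\tilde s=\sigma(z)+(a-1)\delta$. By (2.4), inequality (2.7) reads

$$\nabla q(y)^T(\bar z-y)+h'(s)(\tilde s-s)\le\omega\delta^2/2.$$

Since $\|\bar z-y\|_u\le2\delta$, Lemma 2.1(c) gives

$$q(\bar z)=q(y)+\nabla q(y)^T(\bar z-y)+Q(\bar z-y)\le q(y)+\nabla q(y)^T(\bar z-y)+4\Lambda\delta^2.$$

Combining the two inequalities with $q(w)=q(y)+h(s)$, we obtain

$$q(w)\ge q(\bar z)+L(u)\tilde s+\omega(2s\tilde s-s^2)-4\Lambda\delta^2-\omega\delta^2/2. \tag{3.2}$$

Now $\sigma(z)\le\tilde s$ and $|\sigma(z)|\le\delta$, so

$$q(\bar z)=v(\delta)-h(\sigma(z))\ge v(\delta)-L(u)\tilde s-\omega\delta^2.$$

Next, $\tilde s\ge(a-2)\delta$, and $(a-2)\delta\le s\le R\delta$ by (2.5) and (2.8). As $a-2=3\beta+0.9=R-2.1$,

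$$2s\tilde s-s^2\ge(a-2)^2\delta^2-(s-(a-2)\delta)^2\ge[(3\beta+0.9)^2-2.1^2]\delta^2.$$

Substituting in (3.2) and using $\Lambda\le\beta^2\omega$, we get

$$q(w)-v(\delta)\ge(5\beta^2+5.4\beta-5.1)\,\omega\delta^2\ge5\beta^2\omega\delta^2\ge5\Lambda\delta^2. \qquad\text{Q.E.D.}$$

**Lemma 3.3.** *If $\Lambda=0$, then for every $\tau>1$ there is a polygonal path with $q(w(r))\ge v(r/\tau)\ge v(r)/\tau$ for all $r>0$.*

*Proof.* We may assume $g\ne0$, since otherwise $v=0$. Both $q$ and $v$ are concave, and $v(0)=0$, so $v(r/\tau)\ge v(r)/\tau$.

Let $l$ be the least norm of a maximizer of $q$ on $R^n$, with $l=\infty$ if there is none. A maximizer in the interior of a ball is a global one. Hence $v$ is strictly increasing on $[0,l]$, and for $r\le l$ every maximizer on the ball of radius $r$ has norm $r$.

Choose $r_0\in(0,l]$ with $v(r_0)\ge r_0\|g\|_*/\tau$. Put $r_{j+1}=\min\{\tau r_j,l\}$, stopping if $l$ is reached. Let $z_j$ maximize $q$ on the ball of radius $r_j$, and join $0,z_0,z_1,\dots$ by segments.

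On each segment $q$ is a nonconstant concave polynomial with its maximum at the far end, so it increases strictly. After $z_j$ we have $q>v(r_j)$, so the norm exceeds $r_j$. Being convex along the segment, the norm also increases strictly. Further, $L(z_0)\ge q(z_0)>0$, which gives A1.

For $r\le r_0$ we have $q(w(r))\ge(r/r_0)v(r_0)\ge r\|g\|_*/\tau\ge v(r/\tau)$. For $r_j\le r\le r_{j+1}$ we have $q(w(r))\ge v(r_j)\ge v(r/\tau)$. For $r\ge l$ the step is optimal. Q.E.D.

The next lemma is the source of the negative results. The set $S$ in it is an arc where a good path has to start, where it cannot stay, and which it cannot leave.

**Lemma 3.4.** *Let $E$ be a two-dimensional subspace of $X$. Let $q=L+Q$ be a model on $E$ with $L\ne0$ and $\Lambda>0$, where $v$, $\Lambda$ and $\|L\|_*$ are computed in $E$. Let $S$ be a closed arc of the unit sphere of $E$ with endpoints $b,b'$, and let $\theta>0$. Assume that*

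(i) *$L(z)\le\theta\|L\|_*$ for all unit vectors $z\in E\setminus S$;*

(ii) *$Q(z)\le\theta\Lambda$ for all $z\in S$;*

(iii) *$q(rb)\le\theta v(r)$ and $q(rb')\le\theta v(r)$ for all $r>0$.*

*Then $\theta(X)\le\theta$.*

*Proof.* Suppose $\theta<\theta_1<\theta_2<\theta(X)$. We have $v(r)/r\to\|L\|_*$ as $r\to0$, and $v(r)/r^2\to\Lambda$ as $r\to\infty$. By (i) and (ii), there are $0<r_0<r_1$ such that

$$q(r_0z)\le\theta_1v(r_0)\ \text{ for unit } z\in E\setminus S,\qquad q(r_1z)\le\theta_1v(r_1)\ \text{ for } z\in S. \tag{3.3}$$

Let $\pi$ be a linear projection of $X$ onto $E$, and consider the models

$$q_k(w)=q(\pi w)-k|w-\pi w|^2,\qquad k=1,2,\dots$$

Their optimal decreases are at least $v(r)$. So there are paths $w_k$ with $q_k(w_k(r))\ge\theta_2v(r)$. These paths do not end, because $v$ is unbounded.

On $[r_0,r_1]$ the quantity $k|w_k-\pi w_k|^2$ is bounded, so $w_k-\pi w_k\to0$ uniformly. For large $k$, the curve $z_k(r)=\pi w_k(r)/\|\pi w_k(r)\|$ is therefore continuous and satisfies

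$$q(rz_k(r))>\theta_1v(r),\qquad r_0\le r\le r_1.$$

By (3.3), $z_k(r_0)\in S$ and $z_k(r_1)\notin S$. By (iii), $z_k$ meets neither $b$ nor $b'$. This contradicts continuity. Q.E.D.

We can now prove the main results.

**Theorem 3.1.** *Let $\Lambda>0$, let $u$ and $\beta$ satisfy (2.3), and put $R=3+3\beta$. The path of Algorithm 2.1 (of Remark 2.2 if $g=0$) satisfies*

$$q(w(r))\ge T(r):=\max\{v(r/R),\ 6v(r)/R^2\}\qquad\text{for all } r>0.$$

*Proof.* If $g=0$, then $T(r)=6\Lambda r^2/R^2\le\omega r^2=q(ru)$. Let $g\ne0$.

Since $R\ge6$, Lemma 3.1 gives $T(r)\le r\|g\|_*/R+\Lambda r^2$. So (2.6) yields $q(w(r))\ge T(\tau r)$ for $r\le r_0$.

Next let $\delta=\delta_j$, so that $R\delta=r_{j+2}$. By Lemma 3.1,

$$v(\delta)+5\Lambda\delta^2-6v(R\delta)/R^2\ge(1-6/R)\,(v(\delta)-\Lambda\delta^2)\ge0.$$

Thus the right side of (3.1) is at least $T(r_{j+2})$. The test (2.7) is passed before the radius reaches $r_{j+1}$, so A3 gives $q(w(r_{j+1}))\ge T(r_{j+2})$.

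We have shown that $q(w(r_j))\ge T(r_{j+1})$ for all $j\ge0$. Since $q(w(r))$ and $T(r)$ are nondecreasing, the assertion follows. Q.E.D.

**Theorem 3.2.** *In every norm, every quadratic model has a path such that*

$$q(w(r))\ge\max\{v(r/6),\ v(r)/6\}\qquad\text{for all } r>0.$$

*In particular, $\theta(X)\ge1/6$.*

*Proof.* If $\Lambda>0$, use Remark 2.1 and Theorem 3.1 with $\beta=1$. Otherwise use Lemma 3.3 with $\tau=6$. Q.E.D.

**Remark 3.1.** Let $b=\max_{\|z\|=1}|z^TBz|$ and $\lambda=\min_{\|z\|=1}z^TBz$. Bounding $v(r)$ from below along two rays, we obtain for this path

$$q(w(r))\ge\tfrac1{12}\|g\|_*\min\{r,\|g\|_*/b\},\qquad q(w(r))\ge\tfrac1{12}(-\lambda)r^2,$$

where the minimum means $r$ if $b=0$. These are the decrease conditions A5 and A8 of [12], with the gradient measured in the dual norm and the curvature in the given norm. The constants do not depend on the norm or on $n$. We make no claim about the step bound A6 of [12].

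The bound $1/6$ improves for norms whose square is nearly as convex as the Euclidean one.

**Theorem 3.3.** *Suppose that, for some $\mu\in(0,1]$ and all $x,y$,*

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2\mu\|y\|^2. \tag{3.4}$$

*Then $\theta(X)\ge\mu^2/(2-\mu^2)$.*

*Proof.* Let $0<\nu<\mu$ and $\theta=\nu^2/(2-\nu^2)$. It suffices to achieve (2.2) with this $\theta$. Lemma 3.3 covers $\Lambda=0$. If $g=0$ and $\Lambda>0$, the ray through a maximizer of $Q$ is optimal. So let $\Lambda>0$ and $g\ne0$.

Put $\lambda_0=\Lambda/\nu$ and $F_\lambda=q-\lambda\|\cdot\|^2$. By (3.4),

$$F_\lambda(x)-\tfrac12[F_\lambda(x+y)+F_\lambda(x-y)]\ge(\lambda\mu-\Lambda)\|y\|^2.$$

Thus for $\lambda\ge\lambda_0$ the function $F_\lambda$ is strongly concave. Its unique maximizer $z(\lambda)$ is nonzero, depends continuously on $\lambda$, and tends to $0$ as $\lambda\to\infty$. It is also the unique maximizer of $q$ on the ball of radius $\|z(\lambda)\|$.

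Let $z_0=z(\lambda_0)$ and $l=\|z_0\|$. It follows that for each $r\le l$ the problem $(SP)$ has a unique solution $w(r)$, of norm $r$. These solutions form a continuous curve satisfying A2 and A3. As $r\to0$ we have $L(w(r)/r)\to\|g\|_*$. By strict convexity of the norm, $w(r)/r$ converges to the unique unit vector where $L=\|g\|_*$, which gives A1.

We continue the curve by a ray. The vector $\xi=\nabla q(z_0)/\lambda_0$ is a subgradient of $\|\cdot\|^2$ at $z_0$. Choose a unit vector $u$ with $Q(u)=\Lambda$ and $D=\xi^Tu\ge0$. By (3.4), the function $\|z_0+tu\|^2-\nu t^2$ is convex in $t$, so

$$\|z_0\pm tu\|^2\ge l^2\pm tD+\nu t^2. \tag{3.5}$$

In particular $r=\|z_0+tu\|$ increases strictly to infinity for $t\ge0$.

Applying (3.4) to $x=(z_0+tu)/2$ and $y=(z_0-tu)/2$ gives

$$\|z_0+tu\|^2+\|z_0-tu\|^2\le(2/\nu)(l^2+t^2).$$

Together with (3.5), this yields

$$r^2\le(2/\nu-1)l^2+tD+(2/\nu-\nu)t^2\le(l^2+tD+\nu t^2)/\theta.$$

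Let $F=F_{\lambda_0}(z_0)\ge0$. Then $v(r)\le F+\lambda_0r^2$, while

$$q(z_0+tu)=F+\lambda_0(l^2+tD+\nu t^2).$$

The last expression increases strictly with $t\ge0$ and is at least $F+\lambda_0\theta r^2\ge\theta v(r)$. Q.E.D.

**Theorem 3.4.** *For $n\ge2$, $\theta(X)=1$ if and only if the norm comes from an inner product.*

*Proof.* An inner product norm satisfies (3.4) with $\mu=1$, so Theorem 3.3 gives $\theta(X)=1$.

For any other norm, the theorem of Jordan and von Neumann [8] provides a plane $E$ whose unit ball is not an ellipse. Let $\{N\le1\}$ be the centered ellipse of least area containing this ball, where $N$ is a quadratic form. The contact points are the unit vectors with $N=1$. They form a closed symmetric proper subset of the unit sphere of $E$, and they span $E$ by John's theorem [7]. Hence there is an open arc without contact points whose endpoints $e_1,e_2$ are linearly independent contact points.

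In coordinates $(w_1,w_2)$ with respect to $e_1,e_2$, we have

$$N=w_1^2+2cw_1w_2+w_2^2,\qquad |c|<1,$$

and $N<1$ at every unit vector with $w_1,w_2>0$. Define

$$L=w_1+cw_2,\qquad H=w_1^2-3w_1w_2,\qquad Q=N-\varepsilon H.$$

By the Cauchy–Schwarz inequality for $N$, we have $L\le1$ on the unit ball, with equality only at $e_1$.

The ratio $H/N$, as a function of $w_2/w_1$, has value $1$ and derivative $-3-2c<0$ at $0$. So there is a short arc $S$ of the unit sphere around $e_1$ with the following properties:

- $H/N\ge1/2$ on $S$;
- $H/N>1$ at the endpoint $b'$ with $w_2<0$;
- $N<1$ at the endpoint $b$ with $w_2>0$.

Choose $\varepsilon\in(0,1)$ so small that $\varepsilon H/N<1$ on $S$ and $Q(b)<1-\varepsilon$. On $S$ we have $Q=N(1-\varepsilon H/N)\le1-\varepsilon H/N$. Therefore

$$\max_SQ\le1-\varepsilon/2<1=Q(e_2)\le\Lambda,\qquad \max\{Q(b),Q(b')\}<1-\varepsilon=Q(e_1).$$

Moreover, $L$ is bounded by a number less than $1=L(e_1)$ outside the interior of $S$.

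For $\theta<1$ close enough to $1$, conditions (i) and (ii) of Lemma 3.4 follow. So does (iii), since $q(rb)$ and $q(rb')$ are then at most $\theta q(re_1)$. Hence $\theta(X)<1$. Q.E.D.

## 4. Examples

**Problem 4.1. The $\ell_p$ norms**

We show that, for all $n\ge2$,

$$\frac16\le\theta(\ell_1^n)\le\frac35,\qquad \frac16\le\theta(\ell_\infty^n)\le\frac35, \tag{4.1}$$

$$\frac{2-p}5\le1-\theta(\ell_p^n)\le4(2-p)\qquad(1\le p\le2). \tag{4.2}$$

Let $1\le p\le 2$. On a coordinate plane take

$$q(w)=w_1+Aw_1^2+w_2^2,\qquad A=\frac{c+c^2}{1+c-c^2},\qquad c=2^{-1/p}.$$

Then $c\le A\le1$, and $(1+A)c^2=A-c(1-A)$. We apply Lemma 3.4 with $\theta=A$ to the arc $S$ on which $w_1\ge|w_2|$. Its endpoints are $(c,\pm c)$.

Outside $S$ we have $L\le c\le A$, which is (i).

On $S$ we have $Q=A(1-s)^{2/p}+s^{2/p}$ with $s=|w_2|^p\in[0,1/2]$. This function is convex, and its end values $A$ and $(1+A)c^2$ are at most $A$. As $\Lambda\ge1$, (ii) holds.

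Finally, (iii) follows from

$$q(rc,\pm rc)=c\,q(r,0)+(A-c)\,q(0,r)\le Av(r).$$

Thus $\theta(\ell_p^n)\le A$. For $p=1$ we get $A=3/5$. Since $\ell_\infty^2$ is isometric to $\ell_1^2$, this and Theorem 3.2 prove (4.1). In general,

$$1-A=\frac{1-2^{-(2-p)/p}}{1+c-c^2}\ge\frac45\cdot\frac{2-p}{2p}\ge\frac{2-p}5.$$

For $1<p\le2$, inequality (3.4) holds in $\ell_p$ with $\mu=p-1$, by Ball, Carlen and Lieb [1]. Theorem 3.3 then gives $1-\theta(\ell_p^n)\le2(1-\mu^2)\le4(2-p)$. For $p=1$ this upper bound is trivial, so (4.2) is proved.

For fixed $p$ slightly below $2$, a single path is therefore nearly optimal in every dimension, although the distance of $\ell_p^n$ from Euclidean space grows without bound.

**Problem 4.2. The path of conjugate gradients**

This is the path used in [12]. We show that its norm increases for all $g\ne0$ and all positive definite $B$ if and only if $\|\cdot\|$ is a multiple of $|\cdot|$. Sufficiency is Steihaug's theorem [11].

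For necessity, let $x,y$ be linearly independent with $x^Ty>0$. Choose $z\perp x$ in their span with $(x+z)^Ty=0$. There is a positive definite $B$ which leaves this plane invariant and has $Bx=x+z$.

For $g=-x$, the first corner of the path is $x$. The second direction is $-z+(|z|^2/|x|^2)x$, which is a positive multiple of $y$. Monotonicity and convexity of the norm give $\|x+y\|\ge\|x\|$. By continuity, this remains true whenever $x^Ty=0$.

Consequently $\|x'\|\ge\|x\|\cos\psi$ whenever $|x'|=|x|$ and the angle $\psi$ between these vectors is acute. Divide any circular arc of angle $\psi$ into $k$ equal parts. Since $\cos^k(\psi/k)\to1$, the norm is constant on Euclidean spheres.

**Problem 4.3. A trust region without central symmetry**

The symmetry of the ball cannot be dropped from Theorem 3.2. For $\alpha\ge8$, replace the norm on $R^2$ by the convex gauge $|w_1|+\max\{w_2,-\alpha w_2\}$, and take

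$$q(w)=w_1-\alpha w_2+w_2^2,\qquad\text{so that } v(r)\ge r^2-\alpha r.$$

While $w_2\le\alpha/2$, we have $q\le r+r^2/\alpha^2+\alpha^2/4$. A path that stays in this half-plane has limiting fraction at most $1/\alpha^2$.

At a point of a path with $w_2=\alpha/2$, we have $0<q\le r-\alpha^2/4$. Then $r>2\alpha$, and

$$q/v(r)\le2(r-\alpha^2/4)/r^2\le2/\alpha^2.$$

So no path attains a fraction above $2/\alpha^2$.

## 5. Concluding Remarks

Restricting the trust region step to one monotone curve costs at most a factor $6$ in any norm, whether the cost is measured in the decrease or in the radius. The loss can be made arbitrarily small for all models only for inner product norms.

These results concern what a path can achieve, and we give no bound on the time needed to compute it. Finding $u$ with $\beta=1$ is NP-hard for the $\ell_\infty$ norm, which is why Theorem 3.1 allows an approximate direction. It remains open to find the exact value of $\inf_X\theta(X)\in[1/6,3/5]$, and the order of $1-\theta(\ell_p^n)$, uniformly in $n$, as $p$ decreases to $2$.
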